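\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dev}[1]{\lVert #1\rVert_{\perp}}
\newcommand{\te}{\tilde\eta}

\title{DPA Revisited: A Short Convergence Proof for Decentralized Primal Averaging with Quasi-Global Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Primal Averaging (DPA) is a method of Ghaderyan and Werner for
learning from heterogeneous data over a network. Its nonconvex convergence
proof controls three coupled consensus errors through a weighted Lyapunov
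function. We give a short, self-contained proof that needs no such function.
A change of variable turns the momentum buffer into a moving average of past
iterates, and one induction then bounds all consensus errors by the same
radius. A single descent inequality covers the gradient-evaluation points and
the output model together. The resulting bound holds under weaker conditions,
and under the original conditions it is at most a quarter of the original
bound. The argument also extends to changing graphs, to the one-round variant
DPA-1G, and to large momentum.
\end{abstract}

\section{Introduction}

In decentralized learning, $n$ agents fit a common model without pooling their
data. Each agent takes stochastic-gradient steps on its own loss and averages
with its neighbors. For smooth nonconvex losses and a large number $T$ of
iterations, decentralized SGD (DSGD) brings the mean squared gradient norm down
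to order $1/\sqrt{nT}$ \citep{lian2017,koloskova2020}. Proofs of such results
have two parts. One shows that the network average nearly follows SGD. The
other bounds the consensus error, which is the distance of the agents from
that average.

Momentum makes the second part harder. Quasi-global momentum \citep{lin2021} is
computed from mixed iterates, so disagreement in the models enters the buffers
and then returns to the models. DPA \citep{gw2026} adds separate sequences for
output and gradient evaluation. Ghaderyan and Werner prove that its
network-average output converges at rate $O(1/\sqrt T)$, and they give
conditions for linear speedup. Their proof takes fifteen lemmas and three
propositions, followed by a transfer from the gradient-evaluation points to the
output.

Much of this work disappears in other coordinates. Adding a suitable multiple
of the momentum buffer to the optimization iterate gives a sequence whose
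update contains neither a gradient nor the mixing matrix. Three of the four DPA
updates are then convex combinations, up to gossip, and cannot increase the
largest consensus error. Only the fourth needs an estimate, and the estimate
takes one line.

\subsection{Contributions}
\begin{itemize}
\item We prove a convergence bound for DPA from two short lemmas and one
descent inequality (Theorem~\ref{thm:direct}). There are no Lyapunov weights to
choose and no separate transfer theorem.

\item We deduce the main theorem of \citet{gw2026}, their intermediate theorem,
and their linear-speedup bounds, on their full parameter range and with smaller
constants (Theorem~\ref{thm:gw}).

\item We extend the bound to changing graphs, DPA-1G, and large momentum
(Propositions~\ref{prop:varying} and~\ref{prop:momentum}). These directions are
listed as future work by \citet{gw2026}. The two theorems do not depend on
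these extensions.
\end{itemize}

\subsection{Related work}

The only earlier proof for DPA that we know is that of \citet{gw2026}. The
closest other analysis is that of QG-DSGDm \citep{lin2021}, which has no
primal averaging and also requires the momentum to be small relative to the
spectral gap. DPA takes its averaging scheme from the centralized method of
\citet{defazio2025}. Decentralized gradient steps at averaged points were
studied for convex objectives by \citet{eisen2025}.

Our treatment of the network average condenses known arguments. The auxiliary
iterate is the one used by \citet{lin2021} and \citet{gw2026}. It goes back to
analyses of the heavy-ball method \citep{ghadimi2015,yang2016}. The two
recursions in Lemma~\ref{lem:lag} correspond to Lemmas~5 and~6 of
\citet{gw2026}. We shorten their use by retaining a negative term in the
descent inequality, as \citet{lian2017} and \citet{yu2019} do. The three-term
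splitting of the local gradients in Lemma~\ref{lem:consensus} is also standard
in those works.

Our change of variable is in the spirit of the equivalence between centralized
momentum and iterate averaging \citep{defazio2020,sebbouh2021}. An invariant
radius for a root-mean-square error appears in the analysis of strongly convex
decentralized gradient descent by \citet{larsson2025}. What we add is the
combination of these two ideas for quasi-global momentum. It replaces
Lemmas~10--15 and Propositions~2--3 of \citet{gw2026} by
Lemma~\ref{lem:consensus}.

\section{Algorithm and setup}

The agents minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Agent $i$
has access to $f_i$ through stochastic gradients $\nabla F_i(x;\xi_i)$. Capital
letters denote $d\times n$ matrices with one column per agent. For such a
matrix $P$, we write $\bar p=P\one/n$ and $\bar P=PJ$, where
$J=\one\one^\top/n$.

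\subsection{Decentralized Primal Averaging}

Fix a learning rate $\eta>0$, momentum parameters $\beta_1,\beta_2\in(0,1)$,
and a mixing matrix $W$. Fix also schedules $a_k\in[a_{\min},1]$ and
$b_k\in[b_{\min},b_{\max}]\subseteq[0,1]$, with $a_{\min}>0$. DPA is the
recursion
\begin{align}
Z_k&=b_{k+1}Y_k+(1-b_{k+1})X_k,\label{eq:z}\\
Y_{k+1}&=\bigl(Y_k-\eta(\beta_1U_k+G_k)\bigr)W,\label{eq:y}\\
U_{k+1}&=(1-\beta_2)U_k+\beta_2(Y_k-Y_{k+1})/\eta,\label{eq:u}\\
X_{k+1}&=\bigl((1-a_{k+1})X_k+a_{k+1}Y_{k+1}\bigr)W,\label{eq:x}
\end{align}
where column $i$ of $G_k$ is $g_i^k=\nabla F_i(z_i^k;\xi_i^k)$. The matrices
$Z_k,Y_k,U_k,X_k$ hold the gradient-evaluation points, optimization iterates,
momentum buffers, and output models, respectively.

\subsection{Assumptions}

We work throughout under the six assumptions of \citet{gw2026}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
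\end{assumption}

\begin{assumption}[Unbiased gradients and bounded variance]\label{as:noise}
Conditionally on the history $\mathcal F_k$ before sampling at iteration $k$,
the vectors $g_i^k-\nabla f_i(z_i^k)$, $i=1,\dots,n$, are independent, have mean
zero, and have second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
The inequality $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ holds at
every point $x$.
\end{assumption}

\begin{assumption}[Mixing matrix]\label{as:mix}
The matrix $W$ is symmetric and doubly stochastic, and
$\|W-J\|_2\le1-\rho$ with $\rho\in(0,1)$.
\end{assumption}

\begin{assumption}[Lower bound]\label{as:lower}
There is a finite $f^\star$ with $f\ge f^\star$.
\end{assumption}

\begin{assumption}[Consensus initialization]\label{as:init}
Initially, $U_0=0$ and $X_0=Y_0=x_0\one^\top$.
\end{assumption}

\section{Convergence analysis}

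We state one bound that covers both $\bar z_k$ and $\bar x_k$, and then compare
it with the original guarantees. The proof rests on the variable
$M_k=Y_k+(\eta/\beta_2)U_k$, which satisfies
$M_{k+1}=(1-\beta_2)M_k+\beta_2Y_k$. Set
\[
\Delta=f(x_0)-f^\star,\qquad
\te=\frac{\eta}{1-\beta_1},\qquad
\kappa=\beta_2(1-\beta_1),\qquad
\ell_x=\frac{1-a_{\min}}{a_{\min}},\qquad
\ell_z=(1-b_{\min})\ell_x .
\]

\subsection{Bound at the network averages}

\begin{theorem}[Squared gradient norm at $\bar z_k$ and $\bar x_k$]
\label{thm:direct}
Let the letter $w$ stand for either $z$ or $x$. Suppose that
\begin{gather}
\beta_1\beta_2\le\rho/4,\qquad \eta L\le\rho/4,\label{eq:cond-net}\\
L\te+4L^2\te^2\bigl(\ell_w^2+\beta_1^2/\kappa^2\bigr)\le1,\label{eq:cond-avg}
\end{gather}
and put $R=4\eta(\sigma+\zeta)/\rho$. Then, for all $T\ge1$,
\begin{equation}\label{eq:direct}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar w_k)\|^2
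\le\frac{4\Delta}{\te T}+2L\te\,\frac{\sigma^2}{n}
+8L^2\te^2\Bigl(\ell_w^2+\frac{\beta_1^2}{\kappa}\Bigr)\frac{\sigma^2}{n}
+2L^2R^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:direct}. For $\eta=c\sqrt{n/T}$, the first two
terms have order $1/\sqrt{nT}$ and the last two are $O(n/(\rho^2T))$.

\subsection{The original guarantee for the output model}

The constants $\delta,\mathcal M,\chi,C_\Psi,\eta_{\mathrm{cons}},c_0,C_{z,j},
C_{x,j}$ below are those of \citet{gw2026}. They are listed in
Appendix~\ref{app:constants} and serve only for comparison. The right-hand side
of their Theorem~1 is
\[
\mathcal B(\eta)=\frac{16\Delta}{\te T}
+\Bigl(8+\frac{36}{a_{\min}^2}+\frac{12\beta_1^2}{\kappa}\Bigr)
L\te\,\frac{\sigma^2}{n}+\frac{64L^2C_\Psi}{\chi}.
\]

\begin{theorem}[Main convergence guarantee, in its original form]\label{thm:gw}
Suppose that $64\mathcal M\le\delta$, and let $T\ge1$.
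\begin{enumerate}
\item[(i)] If $L\te\le1/8$, $\eta\le\eta_{\mathrm{cons}}$, and the learning-rate
condition \eqref{eq:gw-Kg} holds, then the left-hand side of \eqref{eq:direct}
is at most $\mathcal B(\eta)/4$ for $w=z$.
\item[(ii)] If $\eta\le c_0$, it is at most $\mathcal B(\eta)/4$ for both $w=z$
and $w=x$.
\end{enumerate}
In particular, $\eta=c/\sqrt T$ with $0<c\le c_0$ gives
\begin{equation}\label{eq:main}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar x_k)\|^2
\le\frac14\Bigl(\frac{C_{z,1}}{\sqrt T}+\frac{C_{z,2}}{T}\Bigr)
\le\frac{C_{x,1}}{\sqrt T}+\frac{C_{x,2}}{T}+\frac{C_{x,3}}{T^{3/2}} .
\end{equation}
\end{theorem}

Part~(i) implies Theorem~1 of \citet{gw2026}, and \eqref{eq:main} implies their
main result, Theorem~2. Their two linear-speedup corollaries assume
$\eta=c\sqrt{n/T}\le c_0$ and assert the bounds $\mathcal B(\eta)$ for
$\bar z_k$ and $\frac73\mathcal B(\eta)$ for $\bar x_k$. Both follow from
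part~(ii).

\begin{remark}
The improvement in \eqref{eq:direct} goes beyond a constant factor. The term
linear in $\te$ has coefficient $2L\sigma^2/n$ for every choice of $a_{\min}$
and $\beta_2$. The consensus term grows as $\rho^{-2}$, whereas the one in
$\mathcal B$ grows at least as $\rho^{-3}$, by \eqref{eq:crude}.
\end{remark}

\subsection{Extensions}

DPA-1G \citep{gw2026} omits $W$ from \eqref{eq:x}, except at every $T_x$-th
iteration, where $T_x\ge2$. At those iterations it computes no gradient, leaves
$Y$ and $U$ unchanged, and performs \eqref{eq:x} as written.

\begin{proposition}[Changing graphs and DPA-1G]\label{prop:varying}
Theorem~\ref{thm:direct} remains true if \eqref{eq:y} uses $W_k$ and
\eqref{eq:x} uses $W_k'$, where these matrices are deterministic and doubly
stochastic and $\|W_k-J\|_2\le1-\rho$. It also holds for DPA-1G when $k$ and $T$
count only the iterations that compute a gradient.
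\end{proposition}

\begin{proposition}[Large momentum]\label{prop:momentum}
Let $W$ be fixed, and suppose that its smallest eigenvalue $\lambda_n$ satisfies
\begin{equation}\label{eq:stable}
2-\beta_2+\lambda_n(2-\beta_2+2\beta_1\beta_2)>0 .
\end{equation}
There is a finite $K$, depending only on $W,\beta_1,\beta_2$, such that
Theorem~\ref{thm:direct} holds with \eqref{eq:cond-net} replaced by
$2\eta LK\le1$ and with $R=2\eta K(\sigma+\zeta)$.
\end{proposition}

If $\lambda_n\ge-1/3$, as on a ring with uniform weights, then
\eqref{eq:stable} holds for all $\beta_1,\beta_2\in(0,1)$. Both propositions are
proved in Appendix~\ref{app:ext}.

\section{Conclusion}

Once quasi-global momentum is written through a moving average of the iterates,
the consensus analysis of DPA becomes a single induction. Together with a
standard descent step, this gives the guarantees of \citet{gw2026} with better
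constants. Like theirs, our bounds concern iteration averages and small
learning rates. We do not treat the last iterate or asynchronous communication,
and we have not estimated how $K$ depends on the network.

\appendix

\section{Additional notation}

By Assumptions~\ref{as:smooth} and~\ref{as:noise} and induction, all iterates
are square integrable, so every expectation below is finite. We measure the
consensus error of a random matrix $P$ by the seminorm
\[
\dev{P}=\Bigl(\tfrac1n\E\|P-\bar P\|_F^2\Bigr)^{1/2}.
\]
Gossip preserves the column average. Since $PW-\bar P=(P-\bar P)(W-J)$, it also
satisfies $\dev{PW}\le(1-\rho)\dev{P}$. If $P$ has columns $p_i$ and $q$ is any
random vector, then
\begin{equation}\label{eq:pyth}
\frac1n\sum_{i=1}^n\E\|p_i-q\|^2=\dev{P}^2+\E\|\bar p-q\|^2 .
\end{equation}

For a sequence of random vectors, write
$S(p)=\frac1T\sum_{k=0}^{T-1}\E\|p_k\|^2$. Let
$h_k=\frac1n\sum_i\nabla f_i(z_i^k)$. By Assumption~\ref{as:noise},
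\begin{equation}\label{eq:noise}
\E[\bar g_k\mid\mathcal F_k]=h_k,\qquad
\E\|\bar g_k-h_k\|^2\le\sigma^2/n,\qquad
S(\bar g)\le S(h)+\sigma^2/n .
\end{equation}

\section{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

Let $M_k=Y_k+(\eta/\beta_2)U_k$, so that $M_0=Y_0$. Multiply \eqref{eq:u} by
$\eta/\beta_2$ and add $Y_{k+1}$ to both sides. Also substitute
$\eta U_k=\beta_2(M_k-Y_k)$ in \eqref{eq:y}. The two updates become
\begin{equation}\label{eq:new}
M_{k+1}=(1-\beta_2)M_k+\beta_2Y_k,\qquad
Y_{k+1}=\bigl(Y_k+\beta_1\beta_2(Y_k-M_k)-\eta G_k\bigr)W .
\end{equation}

\subsection{Step 1: consensus error bound}

\begin{lemma}\label{lem:consensus}
Under \eqref{eq:cond-net}, the errors $\dev{X_k}$, $\dev{Y_k}$, $\dev{M_k}$, and
$\dev{Z_k}$ are at most $R$ for all $k\ge0$.
\end{lemma}

\begin{proof}
All four vanish at $k=0$. Suppose that $X_k,Y_k,M_k$ satisfy the bound. Then so
do their convex combinations $Z_k$ and $M_{k+1}$. Write
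\[
g_i^k-\nabla f(\bar z_k)
=\bigl(g_i^k-\nabla f_i(z_i^k)\bigr)
+\bigl(\nabla f_i(z_i^k)-\nabla f_i(\bar z_k)\bigr)
+\bigl(\nabla f_i(\bar z_k)-\nabla f(\bar z_k)\bigr).
\]
By \eqref{eq:pyth}, Minkowski's inequality, and
Assumptions~\ref{as:smooth}--\ref{as:het}, we get $\dev{G_k}\le\sigma+LR+\zeta$.
Hence \eqref{eq:new} gives
\begin{equation}\label{eq:invariant}
\dev{Y_{k+1}}
\le(1-\rho)\bigl(R+2\beta_1\beta_2R+\eta LR+\eta(\sigma+\zeta)\bigr)
\le(1-\rho)\Bigl(1+\frac\rho2+\frac\rho4+\frac\rho4\Bigr)R\le R .
\end{equation}
Finally, $X_{k+1}$ is a convex combination of $X_k$ and $Y_{k+1}$ followed by
gossip, so $\dev{X_{k+1}}\le R$.
\end{proof}

\subsection{Step 2: distance to the auxiliary iterate}

Define
\[
e_k=\frac{\bar y_k-\bar m_k}{1-\beta_1},\qquad
\hat x_k=\bar m_k+e_k=\bar y_k+\beta_1e_k,\qquad
v_k=\bar y_{k+1}-\bar y_k,\qquad
r_k=\bar y_k-\bar x_k .
\]
Then $e_0=r_0=0$ and $\hat x_0=x_0$. The column averages of \eqref{eq:new} read
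\[
\bar m_{k+1}-\bar m_k=\kappa e_k,\qquad
v_k=\beta_1\kappa e_k-(1-\beta_1)\te\,\bar g_k .
\]
These identities and the column average of \eqref{eq:x} give
\begin{equation}\label{eq:avg}
e_{k+1}=(1-\kappa)e_k-\te\,\bar g_k,\qquad
\hat x_{k+1}=\hat x_k-\te\,\bar g_k,\qquad
r_{k+1}=(1-a_{k+1})(r_k+v_k).
\end{equation}

\begin{lemma}\label{lem:lag}
For $w=z$ and for $w=x$,
\[
S(\hat x-\bar w)\le Q_w:=2\te^2\Bigl[
\Bigl(\ell_w^2+\frac{\beta_1^2}{\kappa^2}\Bigr)S(h)
+\Bigl(\ell_w^2+\frac{\beta_1^2}{\kappa}\Bigr)\frac{\sigma^2}{n}\Bigr].
\]
\end{lemma}

\begin{proof}
By convexity, $\|(1-t)p+q\|^2\le(1-t)\|p\|^2+\|q\|^2/t$ for $t\in(0,1]$. Apply
this to $e_{k+1}$ with $t=\kappa$, after separating the noise by
\eqref{eq:noise}. Apply it to $r_{k+1}$ with $t=a_{\min}$, after using
$1-a_{k+1}\le1-a_{\min}$. We obtain
\begin{align*}
\E\|e_{k+1}\|^2&\le(1-\kappa)\E\|e_k\|^2
+\te^2\bigl(\E\|h_k\|^2/\kappa+\sigma^2/n\bigr),\\
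\E\|r_{k+1}\|^2&\le(1-a_{\min})\E\|r_k\|^2+a_{\min}\ell_x^2\,\E\|v_k\|^2 .
\end{align*}
Since $e_0=r_0=0$, averaging over $k<T$ yields
\[
\kappa^2S(e)\le\te^2\bigl(S(h)+\kappa\sigma^2/n\bigr),\qquad
S(r)\le\ell_x^2S(v).
\]
The vector $v_k$ is a convex combination of $\kappa e_k$ and $-\te\,\bar g_k$,
so
\[
S(v)\le\beta_1\kappa^2S(e)+(1-\beta_1)\te^2S(\bar g)
\le\te^2\bigl(S(h)+\sigma^2/n\bigr).
\]
The claim follows by applying $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ to
$\hat x_k-\bar x_k=\beta_1e_k+r_k$ and to
$\hat x_k-\bar z_k=\beta_1e_k+(1-b_{k+1})r_k$.
\end{proof}

\subsection{Step 3: descent}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Smoothness of $f$, together with \eqref{eq:noise} and \eqref{eq:avg}, gives
\[
\E f(\hat x_{k+1})\le\E f(\hat x_k)
-\te\,\E\langle\nabla f(\hat x_k),h_k\rangle
+\tfrac12L\te^2\,\E\|\bar g_k\|^2 .
\]
Use $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$, sum over $k<T$, and use
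$f\ge f^\star$. This gives
\[
S(\nabla f(\hat x))+(1-L\te)S(h)
\le\frac{2\Delta}{\te T}+L\te\,\frac{\sigma^2}{n}+S(\nabla f(\hat x)-h).
\]
By Jensen's inequality and smoothness,
$\|\nabla f(\hat x_k)-h_k\|^2\le\frac{L^2}{n}\sum_i\|z_i^k-\hat x_k\|^2$. By
\eqref{eq:pyth} and the two lemmas, the last term above is therefore at most
$L^2(R^2+Q_z)$. Since $Q_z\le Q_w$, we conclude that
\begin{align*}
\tfrac12S(\nabla f(\bar w))
&\le S(\nabla f(\hat x))+L^2S(\hat x-\bar w)\\
&\le\frac{2\Delta}{\te T}+L\te\,\frac{\sigma^2}{n}+L^2R^2
+2L^2Q_w-(1-L\te)S(h).
\end{align*}
Condition \eqref{eq:cond-avg} says that the total coefficient of $S(h)$ on the
right is nonpositive. Dropping that term and multiplying by $2$ gives
\eqref{eq:direct}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gw}}

It remains to compare hypotheses and constants. We use only definitions from
\citet{gw2026}, and none of their results.

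\subsection{The original constants}\label{app:constants}

Put $\delta=\rho(2-\rho)$ and $\alpha=1-\beta_2+\beta_1\beta_2(1-\rho)$. Both
lie in $(0,1)$. With the abbreviation
$\omega=2\beta_2^2(1+\alpha^2)/(1-\alpha^2)$, the constants are
\begin{gather*}
\mathcal M=\frac{16\beta_1^2\omega}{\delta(1-\alpha^2)},\qquad
\lambda_Y=14+\frac{16(1-\delta)}{\delta}\Bigl(1-\frac\delta2+8\mathcal M\Bigr),
\qquad
\lambda_V=\frac{32\beta_1^2(1-\delta+\lambda_Y)}{\delta(1-\alpha^2)},\\
\Lambda=\frac{4(1-\delta+\lambda_Y)}{\delta}+\lambda_V\omega,\qquad
C_\Psi=\Lambda\eta^2(4\zeta^2+2\sigma^2),\qquad
\chi=\frac{\min\{\delta,1-\alpha^2\}}{8},\\
\eta_{\mathrm{cons}}^2=\frac{\delta}{64L^2}
\min\Bigl\{\frac7\Lambda,\frac{\lambda_Y}{4\lambda_Y/\delta+\lambda_V\omega}\Bigr\},
\qquad
c_0^2=\min\Bigl\{\frac{(1-\beta_1)^2}{64L^2},
\frac{a_{\min}^2\kappa^2(1-\beta_1)^2}{192L^2},\eta_{\mathrm{cons}}^2\Bigr\}.
\end{gather*}
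This is the largest $c_0$ that they allow. Their factor
$\min\{\lambda_X,\lambda_Y\}$ equals $1$, because they take $\lambda_X=1$.
Their remaining learning-rate condition, written in terms of $\te$, is
\begin{equation}\label{eq:gw-Kg}
192L^2\te^2\Bigl[\ell_z^2\bigl((1-\beta_1)^2+2\nu\beta_1^2\bigr)
+\frac{\nu\beta_1^2}{\kappa^2}\Bigr]\le1,
\qquad\nu=\frac{1+(1-\kappa)^2}{(2-\kappa)^2}.
\end{equation}
Finally, $C_{z,1}$ and $C_{z,2}$ are the coefficients in the identity
$\mathcal B(c/\sqrt T)=C_{z,1}/\sqrt T+C_{z,2}/T$. With
$\theta=L^2b_{\max}^2c^2/(a_{\min}^2(1-\beta_1)^2)$,
\[
C_{x,1}=2C_{z,1},\qquad
C_{x,2}=2C_{z,2}+12\theta\sigma^2/n,\qquad
C_{x,3}=56\theta\bigl(C_{z,1}+\tfrac{33}{32}C_{z,2}\bigr).
\]

\subsection{Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
The definitions give $\delta\le2\rho$, $\omega\ge2\beta_2^2$, and
$\lambda_Y\ge14+8(1-\delta)/\delta\ge8/\delta$. Hence
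\begin{equation}\label{eq:crude}
\mathcal M\ge32\beta_1^2\beta_2^2/\delta,\qquad
\Lambda\ge32/\delta^2,\qquad
\Lambda/\chi\ge256/\delta^3 .
\end{equation}
In both parts we have $64\mathcal M\le\delta$, $\eta\le\eta_{\mathrm{cons}}$, and
$L\te\le1/8$. Therefore
\begin{equation}\label{eq:compare}
\beta_1^2\beta_2^2\le\frac{\rho^2}{512},\qquad
\eta^2L^2\le\frac{7\delta^3}{2048}\le\frac{\delta\rho^2}{16},\qquad
\frac{R^2}{\delta}\le\frac{64\eta^2(\sigma+\zeta)^2}{\delta^3}
\le\frac{C_\Psi}{\chi}.
\end{equation}
As $\delta<1$, this proves \eqref{eq:cond-net} and $R^2\le C_\Psi/\chi$.

Next, $L^2\te^2(\ell_w^2+\beta_1^2/\kappa^2)\le1/96$. In part~(i), this follows
from \eqref{eq:gw-Kg}, because $\nu\ge\frac12$ and
$(1-\beta_1)^2+\beta_1^2\ge\frac12$. In part~(ii), it follows from
$192L^2\te^2\le a_{\min}^2\kappa^2$ and $\ell_w\le1/a_{\min}$. Thus
\eqref{eq:cond-avg} holds and Theorem~\ref{thm:direct} applies. Since
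$8L\te\le1$, the right-hand side of \eqref{eq:direct} is at most
\[
\frac{4\Delta}{\te T}
+\Bigl(2+\frac1{a_{\min}^2}+\frac{\beta_1^2}{\kappa}\Bigr)L\te\,\frac{\sigma^2}{n}
+\frac{2L^2C_\Psi}{\chi}\le\frac{\mathcal B(\eta)}4 .
\]
Taking $\eta=c/\sqrt T\le c_0$ in part~(ii) gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Local output models]
Smoothness and Lemma~\ref{lem:consensus} give
$\frac1n\sum_i\E\|\nabla f(x_i^k)\|^2\le2\E\|\nabla f(\bar x_k)\|^2+2L^2R^2$.
Since $R^2\le C_\Psi/\chi$, this also recovers the bound of \citet{gw2026} for
the local outputs.
\end{remark}

\begin{remark}[Adaptive schedules]
Theorem~\ref{thm:gw} still holds if $a_{k+1}$ and $b_{k+1}$ are only
$\mathcal F_k$-measurable. Steps~2 and~3 do not use that they are deterministic.
In Step~1, use $\dev{tP+(1-t)P'}^2\le\dev{P}^2+\dev{P'}^2$, which holds for
random $t\in[0,1]$, and replace the induction hypothesis on $X_k$ by
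$\dev{X_k}^2\le(1-\delta)R^2/\delta$. Then $\dev{Z_k}^2\le R^2/\delta$. The term
$\eta LR$ in \eqref{eq:invariant} becomes $\eta LR/\sqrt\delta$, which is at most
$\rho R/4$ by \eqref{eq:compare}. The hypothesis passes to $X_{k+1}$ because
$(1-\rho)^2=1-\delta$. Thus \eqref{eq:direct} holds with $R^2/\delta$ in place of
$R^2$, and \eqref{eq:compare} bounds this by $C_\Psi/\chi$ as well.
\end{remark}

\section{Proofs of the extensions}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:varying}]
Appendix~\ref{app:direct} uses three properties of gossip. Both rounds preserve
column averages, the first contracts $\dev{\cdot}$ by the factor $1-\rho$, and
the second does not increase it. All three hold for $W_k$ and $W_k'$.

For DPA-1G, merge each gradient-free iteration with the preceding iteration.
If their averaging coefficients are $a'$ and $a$, the result is one step of
\eqref{eq:z}--\eqref{eq:x} with coefficient $1-(1-a)(1-a')\in[a_{\min},1]$. Every
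remaining iteration is such a step with $W_k'=I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:momentum}]
Only \eqref{eq:invariant} needs to be replaced. By \eqref{eq:new}, the pair
$P_k=(Y_k-\bar Y_k,\,M_k-\bar M_k)$ satisfies
\[
P_{k+1}=\mathcal AP_k-\eta\bigl((G_k-\bar G_k)W,\,0\bigr),\qquad P_0=0,
\]
where $\mathcal A$ is a linear map on pairs of matrices with zero column
average. In an orthonormal eigenbasis of $W$ on $\one^\perp$, it splits into
$2\times2$ blocks. The block for the eigenvalue $\lambda\in[\lambda_n,1)$ has
characteristic polynomial
\[
\pi(t)=t^2-\bigl(\lambda(1+\beta_1\beta_2)+1-\beta_2\bigr)t+\lambda(1-\kappa).
\]
We have $|\pi(0)|<1$ and $\pi(1)=\beta_2(1-\lambda)>0$. Also,
$\pi(-1)=2-\beta_2+\lambda(2-\beta_2+2\beta_1\beta_2)>0$ by \eqref{eq:stable}.
A monic real quadratic with these three properties has both roots in the open
unit disk. Hence $K=\sum_{j\ge0}\|\mathcal A^j\|$ is finite, where the norm is
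the Euclidean operator norm. Assume the bounds of Lemma~\ref{lem:consensus} up
to time $k$ and unroll the recursion. This gives
\[
\dev{Y_{k+1}}\le\eta K\max_{j\le k}\dev{G_j}\le\eta K(\sigma+LR+\zeta)\le R .
\qedhere
\]
\end{proof}

\end{document}
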